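\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\SJD}{\mathcal{SJD}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Scaling exponents of MCMC algorithms:\\ the cost in gradient evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dobson, Sanz-Serna and Zygalakis have shown that, for products of \(d\) factors, Metropolised samplers based on high order Hamiltonian integrators make squared jumps of size \(d^{-\mu}\), where \(\mu>0\) may be as small as one wishes. We determine, up to a logarithmic factor, how small \(\mu\) can be when each step is allowed \(s\) gradient evaluations. The best exponent lies between \(1/(2s+1)\) and \(O((\log s)/s)\); the classical composition methods give an exponent of order \(1/\log s\). The upper bound comes from a new explicit integrator with auxiliary Gaussian variables. It is exactly reversible and volume preserving for every potential, it is indifferent to the choice of orthonormal coordinates, and it has an energy error of order \(\nu\) at the cost of \(O(\nu\log\nu)\) gradients. The lower bound holds for arbitrary adaptive and randomised gradient-based proposals, and it is attained when the sampler is told which coordinates belong to each factor.
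\end{abstract}

\section{Introduction}

This paper is concerned with the number of gradient evaluations that a Metropolised MCMC algorithm has to spend on each proposal if it is to scale well with the dimension of the target
\begin{equation}\label{eq:target}
\pi(Q)\propto\exp(-\cV(Q)),\qquad Q\in\bbR^N.
\end{equation}
When \(\pi\) is a product of \(d\) factors, the mean squared jump per factor of a well tuned algorithm typically behaves like \(d^{-\mu}\). Random Walk Metropolis uses no gradients and has \(\mu=1\) \cite{RGG}. MALA uses one gradient per step and has \(\mu=1/3\) \cite{RR}. The fMALA algorithm reaches \(\mu=1/5\) with the help of second and third derivatives \cite{DRVZ}. Dobson, Sanz-Serna and Zygalakis \cite{DSZ} proved that a single step of a reversible, volume preserving Hamiltonian integrator with energy error of order \(h^\nu\) leads to \(\mu=1/\nu\). They concluded that gradients suffice to make \(\mu\) arbitrarily small.

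Their conclusion suggests a question: \emph{what is the smallest exponent \(\mu(s)\) that can be had with \(s\) gradient evaluations per step?}

The two families of integrators proposed in \cite{DSZ} leave a wide gap. Splitting methods are explicit, but their classical recursive construction \cite{CG,Yo} needs \(s=3^{(\nu-3)/2}\) gradients and so gives \(\mu=1/(3+2\log_3s)\). The Gauss method with \(k\) stages has \(\nu=2k+1\), but it is implicit, and stopping the nonlinear solver after finitely many iterations in general destroys the invariance of \(\pi\). The shortest formulae of arbitrary order that we know in the literature are the recent ones of Murota, Dai and Koczor \cite{MDK}, which are analysed for bounded linear operators and whose length is essentially quadratic in the order. If carried over to the present setting, such a count would give \(\mu\) of about \(s^{-1/2}\).

We prove that
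\begin{equation}\label{eq:intro}
\frac{1}{2s+1}\leq\mu(s)\leq\frac{124\log_2s}{s},\qquad s\geq2.
\end{equation}
The samplers behind the upper bound are exactly reversible for every continuously differentiable potential and make no use of the product structure, which may be hidden by an unknown rotation. If the structure is disclosed to the sampler, the best exponent is exactly \(1/(2s+1)\).

Our starting point is that the scaling argument of \cite{DSZ} needs reversibility, preservation of volume and a small energy error, but does not need the integrator to be symplectic or to act only on positions and momenta. By a device from reversible computation \cite{Be}, recently applied to differential equations in \cite{MF}, \emph{any} explicit solver becomes a volume preserving bijection once a second copy of the state is added. This is not enough for sampling: the added variables evolve under the linearised flow, which spoils the energy error. The main step of the paper is to undo that effect by means of nine shears. Together they cost only a logarithmic factor more than the solver.

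Lower bounds for particular Metropolised algorithms, such as MALA and leapfrog HMC, may be found in \cite{Ch,LST}. The lower bound in \eqref{eq:intro} places no restriction on the way the gradients are used. There is also much recent work on the total number of queries needed to sample log-concave targets approximately, see e.g.\ \cite{CCLZ,OA}. That is a different problem, as here \(\pi\) must be exactly invariant and the budget of each step is fixed.

There are five further sections. Section~\ref{sec:prelim} specifies the samplers and the targets. Section~\ref{sec:main} states the main result and constructs the integrator. Section~\ref{sec:general} deals with the lower bound and with the sampler that attains it. The technical proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:outlook} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

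\subsection{Samplers with \texorpdfstring{\(s\)}{s} gradient evaluations}

Let \(s\geq1\). At the state \(Q\), an \emph{\(s\)-gradient sampler} draws a random seed \(\omega\), whose law depends neither on \(Q\) nor on \(\cV\). It then evaluates \(\nabla\cV\) at points \(Q_1,\dots,Q_s\), each of which is a measurable function of \(Q\), \(\omega\) and the gradients already seen. From \(Q\), \(\omega\) and the gradients it computes a proposal \(Q^\star\) and a real number \(\Lambda\), and it accepts with probability
\begin{equation}\label{eq:accept}
a=\min(1,e^{-\Delta}),\qquad\Delta=\cV(Q^\star)-\cV(Q)+\Lambda.
\end{equation}
A sampler that always takes \(Q^\star=Q_s\) is also given \(\nabla\cV(Q)\) free of charge, since this vector is available from earlier steps. Thus MALA has \(s=1\), and the fourth order Yoshida algorithm considered in \cite{DSZ} has \(s=3\).

Our only requirement is the symmetry of the Metropolis--Hastings formula: for \(Q\sim\pi\) and all measurable \(G\geq0\),
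\begin{equation}\label{eq:symmetry}
\bbE\big(G(Q,Q^\star,\Delta)\big)=\bbE\big(e^{-\Delta}G(Q^\star,Q,-\Delta)\big).
\end{equation}
This holds whenever \(e^{-\Delta}\) is a Metropolis--Hastings ratio, in \(\bbR^N\) or in an extended space \cite{Ti}. It implies \(\bbE(aG(Q,Q^\star))=\bbE(aG(Q^\star,Q))\), that is, reversibility with respect to \(\pi\).

The following example will be used throughout. For a potential \(V\) in \(\bbR^m\), let \(x=(q,p,\xi)\), where \(p\in\bbR^m\) is the momentum and \(\xi\) is a further vector of auxiliary variables, and set
\[
H(q,p)=\tfrac12\|p\|^2+V(q),\qquad\cH(x)=H(q,p)+\tfrac12\|\xi\|^2,\qquad Sx=(q,-p,\xi).
\]
A bijection \(\psi\) is \emph{volume preserving} if it preserves Lebesgue measure, and \emph{reversible} if \(S\circ\psi\) is an involution. Given a map with both properties, draw \((p,\xi)\) from the standard normal distribution, propose the \(q\) component of \(\psi(x)\), and let \(\Delta=\cH(\psi(x))-\cH(x)\) be the energy error. The change of variables \(x\mapsto S\psi(x)\) proves \eqref{eq:symmetry}. When \(\xi\) is absent, these are the Hamiltonian samplers of \cite{DSZ}.

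\subsection{Targets and exponents}

A family \(\cF\) of smooth potentials in \(\bbR^m\) is \emph{regular} if, for each \(j\geq1\), there is a constant \(K_j\) such that every \(V\in\cF\) satisfies \(\|V^{(j)}(q)\|\leq K_j(1+\|q\|)^{K_j}\) and defines a probability density \(\propto e^{-V}\) with \(\bbE(\|q\|^j)\leq K_j\). For \(N=dm\) we consider the targets \eqref{eq:target} with
\begin{equation}\label{eq:product}
\cV(Q)=\sum_{i=1}^dV_i(q_i),\qquad(q_1,\dots,q_d)=UQ,\qquad V_i\in\cF,
\end{equation}
where \(U\) is an orthogonal \(N\times N\) matrix. Efficiency is measured by the squared jumping distance at stationarity,
\[
\SJD_d=\frac1d\,\bbE\big(a\|Q^\star-Q\|^2\big).
\]

An exponent \(\mu\) is \emph{attainable with \(s\) gradients} if there are \(s\)-gradient samplers, one for each \(N\), such that for every \(m\) and every regular family \(\cF\)
\[
\liminf_{d\to\infty}\ d^{\mu}\inf_{V_1,\dots,V_d,U}\SJD_d>0.
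\]
We write \(\mu(s)\) for the infimum of the attainable exponents. We write \(\mu_0(s)\) for the corresponding infimum when the product structure is disclosed, that is, when \(U=I\) and the samplers may depend on \(m\). Clearly \(\mu_0(s)\leq\mu(s)\). The quantity \(\mu(s)\) is the more relevant one, because products serve as test problems for algorithms that are meant for other targets.

\subsection{From the energy error to the exponent}

Fix a regular family. For a function of a vector \(x\) and of \(h\in(0,1]\), the notation \(\cO(h^k)\) will mean that its norm is at most
\[
Kh^k(1+\|x\|)^K\qquad\text{for all }x,\ \text{all }h\in(0,1],\ \text{and all }V\in\cF.
\]
Here and later, \(K\) stands for a constant that may change from one occurrence to the next. Bounds of this kind may be multiplied, they survive the substitution of an \(\cO(1)\) function for \(x\), and they imply the corresponding bounds for all moments at stationarity.

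The next lemma is a rough version of the argument in \cite{BPRSS,VK,DSZ}. It is proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:scaling}
Consider a sampler with a parameter \(h\), applied to the targets \eqref{eq:product}. Assume that \(\Delta=\sum_i\Delta_i\), that the triples \((q_i,q_i^\star,\Delta_i)\) are independent and each satisfies \eqref{eq:symmetry}, and that for small \(h\), uniformly in \(V_i\in\cF\),
\[
\bbE(\Delta_i^2)\leq Kh^{2\nu},\qquad\bbE(\|q_i^\star-q_i\|^2)\geq h^2/K,\qquad\bbE(\|q_i^\star-q_i\|^4)\leq Kh^4.
\]
Then there are \(\ell_0,K'>0\) such that, for all \(d\) and \(h=\ell d^{-1/(2\nu)}\) with \(0<\ell\leq\ell_0\),
\begin{equation}\label{eq:scaling}
\bbE(a)\geq1-K'\ell^\nu,\qquad\SJD_d\geq\ell^2d^{-1/\nu}/K'.
\end{equation}
\end{lemma}

In particular, each \(\mu>1/\nu\) is reached with the choice \(h=N^{-\mu/2}\), which requires no knowledge of \(m\) or \(\cF\).

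\section{Nearly optimal scaling in the Hamiltonian framework}\label{sec:main}

\subsection{The main result}

The question raised in the introduction has the following answer.

\begin{theorem}\label{th:main}
For all \(s\geq1\), \(\mu_0(s)=1/(2s+1)\). For all \(s\geq2\),
\[
\frac1{2s+1}\leq\mu(s)\leq\frac{124\log_2s}{s}.
\]
\end{theorem}

The value of \(\mu_0(s)\), and with it the lower bound for \(\mu(s)\), is found in Section~\ref{sec:general}. The upper bound rests on the next theorem.

\begin{theorem}\label{th:integrator}
Let \(\nu=2^L\), where \(L\geq1\) is an integer. There is an explicit integrator \(\psi_h\), \(0<h\leq1\), acting on \(x=(q,p,\xi)\) with \(\xi\in\bbR^{(L+2)m}\), that has the following properties.
\begin{enumerate}
\item[(i)] It uses at most \(44\nu L+18\nu\leq62\,\nu\log_2\nu\) evaluations of \(\nabla V\). All its other operations are linear combinations of vectors of \(\bbR^m\), with scalar coefficients that depend only on \(h\) and \(\nu\).
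\item[(ii)] It is reversible and volume preserving for every continuously differentiable \(V\) and every \(h\).
\item[(iii)] On each regular family, \(\cH(\psi_h(x))-\cH(x)=\cO(h^\nu)\) and \(q^\star=q+hp+\cO(h^2)\).
\end{enumerate}
\end{theorem}

Let us deduce the upper bound. Apply \(\psi_h\) in \(\bbR^N\) to the target \eqref{eq:product} and multiply every vector in the computation by \(U\). By (i), the computation splits into \(d\) separate copies of \(\psi_h\) in \(\bbR^m\), whose inputs are independent because the standard normal distribution is invariant under \(U\). By (ii) and (iii), Lemma~\ref{lem:scaling} applies. Hence \eqref{eq:scaling} holds, and \(\mu(s)\leq1/\nu\) whenever \(s\geq62\nu\log_2\nu\). For \(s\geq124\), the largest power of two with this property satisfies
\[
s<124\,\nu\log_2(2\nu)\leq124\,\nu\log_2s,
\]
which gives the bound. For \(2\leq s<124\) the claimed bound exceeds one, and MALA, whose energy error is \(\cO(h^3)\), gives \(\mu(s)\leq1/3\).

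The rest of this section constructs \(\psi_h\); the proofs of Lemmas~\ref{lem:taylor}--\ref{lem:shears} are deferred to Section~\ref{sec:proofs}. We write \(\equiv\) for equality up to \(\cO(h^\nu)\). A \emph{shear} is a transformation that adds to one group of variables a continuous function of the remaining variables. Whatever that function may be, a shear preserves volume, by Fubini's theorem, and is inverted by a subtraction at the same cost.

\subsection{A solver of linear cost}

Write \(z=(q,p)\) and \(f(z)=(p,-\nabla V(q))\). We take a few very short Euler steps,
\begin{equation}\label{eq:euler}
z^{(0)}=z,\qquad z^{(i+1)}=z^{(i)}+\eta f(z^{(i)}),\quad0\leq i\leq2\nu-2,\qquad\eta=h^{2\nu},
\end{equation}
and extrapolate them to the times \(\pm h\), as is done in projective integration \cite{GK}:
\begin{equation}\label{eq:F}
F_k^\pm(z)=\sum_{j=0}^{k-1}\frac{(\pm h)^j}{j!}f_j(z,\eta),\qquad
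f_j(z,\eta)=\eta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom jiz^{(i)},\qquad1\leq k\leq2\nu.
\end{equation}
Each of the maps \(F^\pm=F^\pm_{2\nu}\) needs fewer than \(2\nu\) gradients. Primes on these maps denote Jacobian matrices, and \(J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)\).

\begin{lemma}\label{lem:taylor}
The functions \(f_j(z,\eta)\) and all their \(z\)-derivatives are \(\cO(1)\). The functions
\[
H\circ F^+-H,\qquad F^\mp\circ F^\pm-{\rm id},\qquad(F^-\circ F^+)'-I,\qquad\big((F^+)'\big)^TJ(F^+)'-J
\]
are \(\cO(h^{2\nu})\).
\end{lemma}

To turn \(F^+\) into a volume preserving map, we follow the idea of \cite{Be,MF}. With an auxiliary variable \(\zeta\in\bbR^{2m}\) and \(\epsilon=h^\nu\), set
\begin{equation}\label{eq:bennett}
\hat z=F^+(z)+\epsilon\zeta,\qquad\hat\zeta=\frac{F^-(\hat z)-z}{\epsilon}.
\end{equation}
This is the shear \(\zeta\gets\zeta+F^+(z)/\epsilon\), followed by the shear \(z\gets z-F^-(\epsilon\zeta)\) and by the linear map \((z,\zeta)\mapsto(\epsilon\zeta,-z/\epsilon)\). It therefore preserves volume exactly. By Lemma~\ref{lem:taylor} and Taylor's theorem,
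\begin{equation}\label{eq:garbage}
H(\hat z)\equiv H(z),\qquad\hat\zeta\equiv(F^-)'(F^+(z))\,\zeta.
\end{equation}
The second relation shows the difficulty: \(\|\hat\zeta\|^2-\|\zeta\|^2\) is in general of order \(h\), however accurate \(F^\pm\) may be. We shall cancel this error by multiplying \(\zeta\) beforehand by the Jacobian matrix of \(F^+\). That matrix does not have determinant exactly one, so the multiplication has to be imitated by shears.

\subsection{Imitating the Jacobian matrix by shears}

Let \(M_k=(F_k^+)'(z)\) and let \(A_k\) be its upper left \(m\times m\) block. Then \(M_1=I\), and \(M_j-M_k=\cO(h^k)\) for \(j\geq k\). Put
\[
M=M_\nu=\begin{pmatrix}A&B\\C&D\end{pmatrix}.
\]
We say that a matrix function \(Y(z,h)=\cO(1)\) \emph{has cost} \(c\) if there are routines that, for any vector \(y\), return \(Yy+\cO(h^\nu)\) and \(Y^Ty+\cO(h^\nu)\) respectively. Each routine may use the points and gradients computed in \eqref{eq:euler}, at most \(c\) further gradients, and linear combinations as in Theorem~\ref{th:integrator}(i). The routines need not be linear in \(y\). Costs add when matrices are added or multiplied, and a block costs no more than the whole matrix.

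\begin{lemma}\label{lem:cost}
For \(k=2,4,8,\dots,\nu\), the matrices \(M_k\) and \(M_k-M_{k/2}\) have cost \(k\).
\end{lemma}

We also need an inverse of \(A\) and a factorisation of \(A+A^T\). Truncated power series in these matrices would cost \(O(\nu^2)\). Treating each dyadic range of orders separately is much cheaper.

\begin{lemma}\label{lem:dyadic}
There are an \(m\times m\) matrix \(X\) of cost \(\nu L\) and an \(Lm\times m\) matrix \(R\) of cost \(4\nu L\) such that
\[
AX\equiv XA\equiv I,\qquad R^TR\equiv A+A^T.
\]
\end{lemma}

Now split the auxiliary variables as \(\xi=(\zeta,u)\), \(\zeta=(v,w)\), with \(v,w\in\bbR^m\) and \(u\in\bbR^{Lm}\). Keeping \(z\) fixed, perform the nine shears of Table~\ref{tab:shears}, with each product computed by its routine, and then interchange \(v\) and \(w\). Lines 2--4 are the elementary operations of Whitehead's lemma \cite{Mi}. They produce a factor \(A^{-1}\), whereas a symplectic matrix calls for its transpose. Lines 5--8 carry out the transposition. Their side effect is to multiply \(u\) by
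\[
\Omega=I-RXR^T,
\]
which is harmless because this is a standard representation of an orthogonal matrix \cite{SB}.

\begin{table}[ht]
\centering
\begin{tabular}{clll}
\toprule
&Shear&New value, up to \(\cO(h^\nu)\)&Cost\\
\midrule
1&\(v\gets v+XBw\)&\(v_0+XBw_0\)&\(\nu L+\nu\)\\
2&\(w\gets w+Av\)&\(w_0+Av_0+Bw_0\)&\(\nu\)\\
3&\(v\gets v-Xw\)&\(-Xw_0\)&\(\nu L\)\\
4&\(w\gets w+Av\)&\(Av_0+Bw_0\)&\(\nu\)\\
5&\(v\gets v-XR^Tu\)&\(-X(w_0+R^Tu_0)\)&\(5\nu L\)\\
6&\(u\gets u+Rv\)&\(\Omega u_0-RXw_0\)&\(4\nu L\)\\
7&\(v\gets v-X^TR^Tu\)&\(X^Tw_0\)&\(5\nu L\)\\
8&\(u\gets u+RXA^Tv\)&\(\Omega u_0\)&\(5\nu L+\nu\)\\
9&\(v\gets v+CXw\)&\(Cv_0+Dw_0\)&\(\nu L+\nu\)\\
\bottomrule
\end{tabular}
\caption{The nine shears, started from \((v_0,w_0,u_0)\). The total cost is \(22\nu L+5\nu\).}
\label{tab:shears}
\end{table}

\begin{lemma}\label{lem:shears}
The nine shears and the interchange take \((\zeta,u)\) to \((M\zeta,\Omega u)+\cO(h^\nu)\). Moreover \(\Omega^T\Omega\equiv I\).
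\end{lemma}

\subsection{The integrator}

Let \(\Psi_h\) consist of the nine shears, the interchange and the map \eqref{eq:bennett}, in this order. We define
\begin{equation}\label{eq:psi}
\psi_h=S\circ\Psi_{h/2}^{-1}\circ S\circ\Psi_{h/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:integrator}]
The map \(\Psi_h\) uses at most \(22\nu L+5\nu\) gradients for the shears, and fewer than \(4\nu\) for the Euler steps from \(z\) and from \(\hat z\). To invert it, compute
\begin{equation}\label{eq:inverse}
z=F^-(\hat z)-\epsilon\hat\zeta,\qquad\zeta=\frac{\hat z-F^+(z)}{\epsilon},
\end{equation}
and then undo the interchange and the shears. This has the same cost, and (i) follows.

For any continuous \(\nabla V\), the map \(\Psi_h\) is a composition of shears and of linear maps with determinant \(\pm1\). Hence \(\psi_h\) preserves volume. The map \(S\circ\psi_h=\Psi_{h/2}^{-1}\circ S\circ\Psi_{h/2}\) is conjugate to \(S\) and so is an involution. This proves (ii).

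By Lemma~\ref{lem:taylor}, \((F^-)'(F^+(z))M\equiv I\). Therefore \eqref{eq:garbage} and Lemma~\ref{lem:shears} give
\[
\Psi_h(z,\zeta,u)\equiv(F^+(z),\zeta,\Omega u),\qquad\cH\circ\Psi_h\equiv\cH.
\]
In particular \(\Psi_h=\cO(1)\). Also \(\Psi_h^{-1}=\cO(1)\): in \eqref{eq:inverse} we have \(\zeta=\cO(1)\) because \(F^+\circ F^-={\rm id}+\cO(h^{2\nu})\), and the increments of the nine shears are \(\cO(1)\). Substituting \(\Psi_h^{-1}\) in \(\cH\circ\Psi_h\equiv\cH\), we find \(\cH\circ\Psi_h^{-1}\equiv\cH\). Since \(\cH\circ S=\cH\), it follows that \(\cH\circ\psi_h\equiv\cH\).

Finally, the \(z\) component of \(\Psi_h^{\pm1}(x)\) is \(F^\pm(z)+\cO(h^\nu)=z\pm hf(z)+\cO(h^2)\). Inserting this in \eqref{eq:psi} yields \(q^\star=q+hp+\cO(h^2)\).
\end{proof}

\section{A barrier for general Metropolis--Hastings algorithms}\label{sec:general}

We now drop all Hamiltonian structure.

\begin{theorem}\label{th:barrier}
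For each \(s\geq1\) there are a constant \(K\) and a regular family \(\cF_s\) of univariate analytic potentials, all with \(1/2\leq V''\leq3/2\), with the following property. For every \(d\geq1\) and every \(s\)-gradient sampler in \(\bbR^d\), there is a target \eqref{eq:product} with \(U=I\) and factors in \(\cF_s\) for which
\[
\SJD_d\leq Kd^{-1/(2s+1)}.
\]
\end{theorem}

We describe the idea here and give the proof in Section~\ref{sec:proofs}. By \eqref{eq:symmetry}, accepted moves seldom have large \(|\Delta|\). So the number \(-\Lambda\) in \eqref{eq:accept}, which is computed from gradients, must predict \(\cV(Q^\star)-\cV(Q)\) with a bounded error. In each coordinate this is a quadrature problem. With \(s\) free nodes, or with the two end points and \(s-1\) free nodes, the error over an interval of length \(h\) cannot be of smaller order than \(h^{2s+1}\). For factors chosen independently at random, the \(d\) errors add up to about \(\sqrt d\,h^{2s+1}\), and this forces \(h^2\) to be at most of order \(d^{-1/(2s+1)}\).

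Theorem~\ref{th:barrier} shows that \(\mu_0(s)\geq1/(2s+1)\). For the opposite inequality we use a relative of the Barker proposal \cite{LZ}. Let \(t_j,b_j\) be the nodes and weights of the \(s\)-point Gauss rule on \([-1/2,1/2]\). For each block \(q_i\in\bbR^m\) of \(Q\), draw \(p_i\sim N(0,I_m)\) and a uniform sign \(e_i\), and put \(\bar q_i=q_i-e_ihp_i/2\). With \(\bar Q=(\bar q_1,\dots,\bar q_d)\) and \(P=(p_1,\dots,p_d)\), compute
\[
\gamma_i=h\sum_{j=1}^sb_j\,p_i^T\nabla_{q_i}\cV(\bar Q+t_jhP),\qquad i=1,\dots,d,
\]
which takes \(s\) gradients in all. Draw new independent signs \(e_i^\star\) with probabilities proportional to \(\exp(-e_i^\star\gamma_i/2)\), and set
\[
q_i^\star=\bar q_i+e_i^\star hp_i/2,\qquad\Lambda=-\frac12\sum_{i=1}^d(e_i^\star-e_i)\gamma_i.
\]
Conditionally on \((\bar Q,P)\) this is an independence sampler for the signs, so that \eqref{eq:symmetry} holds for every target. For \eqref{eq:product} with \(U=I\), the blocks are independent and
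\[
\Delta_i=\frac{e_i^\star-e_i}{2}\Big(V_i(\bar q_i+hp_i/2)-V_i(\bar q_i-hp_i/2)-\gamma_i\Big)=\cO(h^{2s+1}),
\]
because the rule is exact for polynomials of degree \(2s-1\). The proposal moves block \(i\) by a distance \(h\|p_i\|\) with conditional probability \(1/2+\cO(h)\), and otherwise leaves it in place. Lemma~\ref{lem:scaling} with \(\nu=2s+1\) now gives \(\mu_0(s)\leq1/(2s+1)\). This completes the derivation of Theorem~\ref{th:main}.

\section{Remaining proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
By \eqref{eq:symmetry}, \(\bbE(\Delta_i)=-\bbE(\Delta_ie^{-\Delta_i})\) and \(\bbE(\Delta_i^2)=\bbE(\Delta_i^2e^{-\Delta_i})\). Since \(0\leq t(1-e^{-t})\leq\frac12t^2(1+e^{-t})\) for real \(t\),
\[
0\leq\bbE(\Delta_i)=\tfrac12\bbE\big(\Delta_i(1-e^{-\Delta_i})\big)\leq\tfrac12\bbE(\Delta_i^2).
\]
By independence, and because \(dh^{2\nu}=\ell^{2\nu}\),
\[
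\bbE(1-a)\leq\bbE|\Delta|\leq{\rm Var}(\Delta)^{1/2}+\bbE(\Delta)\leq\sqrt K\,\ell^\nu+K\ell^{2\nu}.
\]
The variable \(W=\|Q^\star-Q\|^2/d\) has \(\bbE(W)\geq h^2/K\) and \(\bbE(W^2)\leq Kh^4\). Hence, for small \(\ell\),
\[
\SJD_d=\bbE(aW)\geq\bbE(W)-\bbE(W^2)^{1/2}\,\bbE(1-a)^{1/2}\geq h^2/(2K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Regard \(\eta\) for the moment as an independent variable. We have \(f_0(z,\eta)=z\) and
\[
f_{j+1}(z,\eta)=\frac{f_j(z+\eta f(z),\eta)-f_j(z,\eta)}{\eta}=\int_0^1(\partial_zf_j)(z+t\eta f(z),\eta)\,f(z)\,dt.
\]
By induction, \(f_j\) extends smoothly to \(\eta\in[0,1]\), and each of its derivatives in \((z,\eta)\) is bounded by a polynomial in \(\|z\|\), uniformly in \(\eta\) and in \(V\in\cF\). This proves the first claim.

Let \(E(z,h,\eta)\) be any of the functions in the second claim. It is smooth for \((h,\eta)\in[0,1]^2\), and its derivatives have polynomial bounds of the same kind. The recurrence shows that \(f_j(z,0)\) is the \(j\)-th derivative at \(t=0\) of the local flow \(\varphi_t(z)\) of \(f\). So, for \(\eta=0\), \(F^\pm\) is the Taylor polynomial of degree \(2\nu-1\) of \(\varphi_{\pm h}\). The flow conserves \(H\), satisfies \(\varphi_{\mp h}\circ\varphi_{\pm h}={\rm id}\) and is symplectic. Consequently \(\partial_h^jE(z,0,0)=0\) for \(j<2\nu\), and Taylor's theorem gives
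\[
\|E(z,h,\eta)\|\leq K(h^{2\nu}+\eta)(1+\|z\|)^K.
\]
It remains to set \(\eta=h^{2\nu}\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Differentiation of \eqref{eq:euler} and \eqref{eq:F} shows that both matrices have the form
\[
Y=\eta^{-\nu}\sum_{i=0}^{k-1}c_i\,E_{i-1}\cdots E_0,\qquad
E_i=\begin{pmatrix}I&\eta I\\-\eta\nabla^2V(q^{(i)})&I\end{pmatrix},
\]
where the scalars \(c_i\) depend only on \(h,k,\nu\) and are bounded for \(h\in(0,1]\). The vector \(\eta^\nu Yy\) is obtained with \(k-1\) multiplications by matrices \(E_i\). Likewise
\[
\eta^\nu Y^Ty=c_0y+E_0^T\big(c_1y+E_1^T(c_2y+\cdots)\big)
\]
is obtained with \(k-1\) multiplications by matrices \(E_i^T\). Each multiplication contains a single product \(\nabla^2V(q^{(i)})\tilde y\) with \(\tilde y\in\bbR^m\). We replace this product by
\[
\frac{\nabla V(q^{(i)}+\sigma\tilde y)-\nabla V(q^{(i)})}{\sigma},\qquad\sigma=h^\nu\eta^\nu,
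\]
which needs one new gradient and has error \(\cO(\sigma)\). The \(c_i\) are bounded and the \(E_i\) are \(\cO(1)\). So, by induction along the computation, all intermediate vectors are \(\cO(1)\) and are computed with error \(\cO(\sigma)\). After the final division by \(\eta^\nu\), the error is \(\cO(h^\nu)\). The bound \(Y=\cO(1)\) follows from Lemma~\ref{lem:taylor}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
For the inverse we use the Newton--Schulz iteration \cite{Sc} with increasing accuracy:
\[
X_1=I,\qquad X_{2k}=X_k(2I-A_{2k}X_k),\qquad k=1,2,4,\dots,\nu/2.
\]
Suppose that \(I-A_kX_k=\cO(h^k)\), as is the case for \(k=1\). Since \(A_{2k}-A_k=\cO(h^k)\),
\[
I-A_{2k}X_{2k}=(I-A_{2k}X_k)^2=\cO(h^{2k}).
\]
Thus \(X=X_\nu\) satisfies \(AX\equiv I\). As \(A=I+\cO(h)\), the matrix \(\sum_{j<\nu}(I-A)^j\) is a two-sided inverse of \(A\) up to \(\cO(h^\nu)\). It therefore agrees with \(X\) up to \(\cO(h^\nu)\), and \(XA\equiv I\). If \(X_k\) has cost \(k\log_2k\), then \(X_{2k}\) has cost \(2k\log_2k+2k=2k\log_2(2k)\). Hence \(X\) has cost \(\nu L\).

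For the factorisation, let \(k\) run through the \(L\) values \(2,4,\dots,\nu\) and put
\[
Z_k=(A_k-A_{k/2})+(A_k-A_{k/2})^T,\qquad\text{so that}\qquad A+A^T=\sum_k\Big(\frac2LI+Z_k\Big).
\]
The matrix \(Z_k\) is symmetric, is \(\cO(h^{k/2})\), and has cost \(2k\). Since \(Z_k^{2\nu/k}\equiv0\), the symmetric matrix
\[
R_k=\sqrt{\frac2L}\ \sum_{j=0}^{2\nu/k-1}\binom{1/2}{j}\Big(\frac L2Z_k\Big)^j
\]
satisfies \(R_k^2\equiv(2/L)I+Z_k\). By Horner's rule it has cost \((2\nu/k)\cdot2k=4\nu\). Let \(R\) be the block column formed by the \(L\) matrices \(R_k\). It has cost \(4\nu L\), and \(R^TR=\sum_kR_k^2\equiv A+A^T\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shears}]
All the matrices involved are \(\cO(1)\). Replacing the routines by exact products therefore changes the results by \(\cO(h^\nu)\), and it suffices to check the third column of Table~\ref{tab:shears} with exact products.

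Lines 1--6 follow at once from \(AX\equiv XA\equiv I\) and the definition of \(\Omega\). For line 7, let \(v_5\) be the value of \(v\) after line 5, so that \(Av_5\equiv-w_0-R^Tu_0\) and the current value of \(u\) is \(u_0+Rv_5\). The new value of \(v\) is
\[
v_5-X^TR^T(u_0+Rv_5)\equiv v_5-X^TR^Tu_0-X^T(A+A^T)v_5\equiv-X^T(R^Tu_0+Av_5)\equiv X^Tw_0.
\]
Line 8 then adds \(RXA^TX^Tw_0\equiv RXw_0\) to \(u\), which leaves \(\Omega u_0\).

By Lemma~\ref{lem:taylor}, \(M^TJM\equiv J\), and so \(A^TC\equiv C^TA\) and \(A^TD-C^TB\equiv I\). The first relation gives \(X^TC^T\equiv CX\), and then the second gives \(D\equiv X^T+CXB\). After line 9, therefore,
\[
v\equiv X^Tw_0+CX(Av_0+Bw_0)\equiv Cv_0+Dw_0.
\]
As \(w\equiv Av_0+Bw_0\), the interchange produces \(M\zeta\), up to \(\cO(h^\nu)\). Finally,
\[
\Omega^T\Omega=I-R\big(X+X^T-X^TR^TRX\big)R^T\equiv I,
\]
because \(X^T(A+A^T)X\equiv X^T+X\).
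\end{proof}

The proof of Theorem~\ref{th:barrier} combines the method of fooling functions from the theory of quadrature \cite{TWW} with the integration by parts that underlies the van Trees inequality \cite{GL}. Let \(\cT\) be the Euclidean space of real trigonometric polynomials of degree at most \(s+1\), with \(\|\theta\|^2=(2\pi)^{-1}\int_0^{2\pi}\theta^2\).

\begin{lemma}\label{lem:fool}
Let \(\alpha,\alpha^\star\in\bbR\) and \(r=\min(1,|\alpha^\star-\alpha|)\). Consider a list of real nodes that consists either of \(s\) arbitrary points, or of \(\alpha\), \(\alpha^\star\) and \(s-1\) arbitrary points. There is \(\tau\in\cT\), depending measurably on these data, that vanishes at the nodes and satisfies
\[
\|\tau\|\leq1,\qquad\int_\alpha^{\alpha^\star}\tau(t)\,dt\geq\kappa\,r^{2s+1},\qquad\kappa=\tfrac12\big(4\pi(s+1)\big)^{-2s-2}.
\]
\end{lemma}

\begin{proof}
Form the product of \(\sin^2((t-t_j)/2)\) over the nodes \(t_j\). If the list is of the second kind and \(|\alpha^\star-\alpha|\leq1\), replace the two factors that belong to \(\alpha\) and \(\alpha^\star\) by the single expression \(\sin((t-\alpha)/2)\sin((\alpha^\star-t)/2)\). In all cases the product belongs to \(\cT\), has modulus at most one, vanishes at the nodes, and is nonnegative between \(\alpha\) and \(\alpha^\star\). Let \(\tau\) be this product multiplied by the sign of \(\alpha^\star-\alpha\).

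Take an interval of length \(r\) between \(\alpha\) and \(\alpha^\star\). Its points that lie within \(r/(4s+4)\) of some node, modulo \(2\pi\), have measure at most \(r/2\). At its other points each sine has modulus at least \(r/(4\pi(s+1))\). Counted with multiplicity, there are \(2s\) sines, except that there may be \(2s+2\) when \(r=1\). The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
\emph{A random target.} Let \(\Theta\subset\cT\) be a ball centred at zero, so small that \(|\theta|\leq1/2\) and \(|\theta'|\leq1/2\) everywhere for all \(\theta\in\Theta\). The potentials
\[
V_\theta(q)=\frac{q^2}2+\int_0^q\theta(t)\,dt,\qquad\theta\in\Theta,
\]
form a regular family \(\cF_s\) with \(1/2\leq V_\theta''\leq3/2\). Let \(\pi_\theta\) be the corresponding probability densities. Choose a smooth function \(\chi\) with compact support in \(\Theta\) and \(\int\chi^2=1\). Let the pairs \((\theta_i,q_i)\), \(i=1,\dots,d\), be independent, with density
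\[
\lambda(\theta,q)=\chi(\theta)^2\,\pi_\theta(q).
\]
Because \(\|\nabla_\theta\log\pi_\theta(q)\|\leq K(1+|q|)\) and \(\int\|\nabla\chi\|^2<\infty\), the number \(\mathcal I=\bbE\big(\|\nabla_\theta\log\lambda\|^2\big)\) is finite. Run one step of the sampler from \(Q=(q_1,\dots,q_d)\), for the potential \(\cV(Q)=\sum_iV_{\theta_i}(q_i)\). Given the \(\theta_i\), the state \(Q\) is stationary, so \eqref{eq:symmetry} holds. It continues to hold after averaging over the \(\theta_i\), and from now on expectations include this average. It is enough to bound the averaged squared jumping distance.

\emph{What the sampler knows.} Let \(\cD\) consist of \(Q\), \(\omega\) and the gradients supplied to the sampler. The evaluation points, \(Q^\star\) and \(\Lambda\) are functions of \(\cD\). Call the \(i\)-th coordinates of the points where the gradient was supplied the \(i\)-th nodes. The gradients reveal the values of \(\theta_i\) at these nodes. Let \(\mathcal A_i\subset\cT\) be the affine subspace of polynomials that take those values.

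Conditionally on \(\cD\), the \(\theta_i\) are independent, and \(\theta_i\) has density proportional to \(\lambda(\cdot,q_i)\) with respect to Lebesgue measure on \(\mathcal A_i\). We verify this by induction on the number of gradients. Before any gradient is supplied it holds with \(\mathcal A_i=\cT\). Given the data collected so far, the next point is fixed, and the \(i\)-th component of the next gradient is an affine function of \(\theta_i\) alone. Conditioning on these components preserves independence and, by Fubini's theorem, restricts each density to the corresponding level set.

\emph{Integration by parts.} Put \(\delta_i=q_i^\star-q_i\) and \(r_i=\min(1,|\delta_i|)\). Apply Lemma~\ref{lem:fool} to \(q_i\), \(q_i^\star\) and the \(i\)-th nodes. This gives \(\cD\)-measurable directions \(\tau_i\), parallel to \(\mathcal A_i\), with
\[
\|\tau_i\|\leq1,\qquad\beta_i:=\int_{q_i}^{q_i^\star}\tau_i\geq\kappa\,r_i^{2s+1}.
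\]
For fixed \(\cD\), \(\Delta\) is an affine function of \((\theta_1,\dots,\theta_d)\), and its derivative with respect to \(\theta_i\) in the direction \(\tau_i\) is \(\beta_i\). Let \(\rho_i\) be the derivative of \(\log\lambda(\theta_i,q_i)\) in the same direction, and let \(g(t)=\int_0^te^{-|y|}\,dy\). The conditional densities are smooth and compactly supported, so integration by parts in \(\mathcal A_i\) yields
\[
\bbE(\rho_i\mid\cD)=0,\qquad\bbE\big(e^{-|\Delta|}\beta_i\mid\cD\big)=-\bbE\big(g(\Delta)\rho_i\mid\cD\big).
\]
The \(\rho_i\) are conditionally independent and centred. Hence \(\bbE\big((\sum_i\rho_i)^2\big)=\sum_i\bbE(\rho_i^2)\leq d\,\mathcal I\). Summing over \(i\) and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:key}
\kappa\,\bbE\Big(e^{-|\Delta|}\sum_{i=1}^dr_i^{2s+1}\Big)\leq\sqrt{d\,\mathcal I}\ \bbE\big(g(\Delta)^2\big)^{1/2}\leq\sqrt{d\,\mathcal I}.
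\end{equation}

\emph{The jumping distance.} The sum \(\Gamma=\sum_ir_i^{2s+1}\) is symmetric in \((Q,Q^\star)\). So \eqref{eq:symmetry} gives \(\bbE(\Gamma\mathbf 1_{\{\Delta<0\}})=\bbE(\Gamma e^{-\Delta}\mathbf 1_{\{\Delta>0\}})\), and therefore \(\bbE(a\Gamma)\leq2\bbE(e^{-|\Delta|}\Gamma)\). For random variables \(y_1,\dots,y_d\), write \(\langle y\rangle=d^{-1}\sum_i\bbE(ay_i)\); this is an integral with respect to a measure of mass at most one. By \eqref{eq:key},
\[
\langle r^{2s+1}\rangle\leq Kd^{-1/2}.
\]
By reversibility \(\langle(q^\star)^6\rangle=\langle q^6\rangle\leq K\), so that \(\langle\delta^6\rangle\leq K\). We now treat the cases \(|\delta_i|\leq1\) and \(|\delta_i|>1\) separately and apply H\"older's inequality to each:
\begin{align*}
\langle\delta^2\rangle&\leq\langle r^2\rangle+\langle\delta^2\mathbf 1_{\{|\delta|>1\}}\rangle\\
&\leq\langle r^{2s+1}\rangle^{2/(2s+1)}+\langle\delta^6\rangle^{1/3}\langle r^{2s+1}\rangle^{2/3}
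\leq K\big(d^{-1/(2s+1)}+d^{-1/3}\big).
\end{align*}
The left-hand side is the average of \(\SJD_d\) over the random target, all constants depend only on \(s\), and \(2s+1\geq3\). The theorem follows.
\end{proof}

\begin{remark}\label{rem:order}
The proof also bounds the order of the energy error. Suppose that a reversible, volume preserving integrator uses \(s\) gradients and satisfies \(q^\star=q+hp+\cO(h^2)\) and \(\Delta=\cO(h^\nu)\), \(\nu>0\), on \(\cF_s\). Take \(d=1\) in the first inequality of \eqref{eq:key}. For small \(h\) its left-hand side is at least a positive multiple of \(h^{2s+1}\), by Fatou's lemma. Its right-hand side is at most \(Kh^\nu\), because \(|g(t)|\leq|t|\). Hence \(\nu\leq2s+1\), with or without auxiliary variables.
\end{remark}

\section{Outlook: the logarithm and the constants}\label{sec:outlook}

By Theorem~\ref{th:integrator} and Remark~\ref{rem:order}, the least number of gradients with which a reversible, volume preserving integrator with auxiliary variables can have an energy error of order \(\nu\) lies between \((\nu-1)/2\) and \(O(\nu\log\nu)\). Table~\ref{tab:counts} compares these bounds with the recursive compositions of \cite{CG,Yo}.

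\begin{table}[ht]
\centering
\begin{tabular}{rrrr}
\toprule
\(\nu\)&Lower bound&Theorem~\ref{th:integrator}&Recursive composition\\
\midrule
4&2&424&3\\
8&4&1\,200&27\\
16&8&3\,104&2\,187\\
32&16&7\,616&\(1.4\times10^{7}\)\\
64&32&18\,048&\(6.2\times10^{14}\)\\
\bottomrule
\end{tabular}
\caption{Gradient evaluations per step for an energy error of order at least \(\nu\).}
\label{tab:counts}
\end{table}

The construction is meant to answer a question of complexity, and splitting methods remain much cheaper at the orders used in practice. We have assumed exact arithmetic; the very small increments \(\eta\) and \(\sigma\) would require extended precision on a computer. Since those increments are powers of \(h\), the integrator is not equivariant under changes of units in the sense of \cite{DSZ}. The constants in our estimates depend on \(\nu\), so the results concern a fixed budget \(s\) as \(d\to\infty\). They describe jumps at stationarity, and we have not studied mixing times.

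We do not know whether the logarithm in Theorem~\ref{th:main} is necessary. It enters only through Lemma~\ref{lem:dyadic}, and matrices \(X\) and \(R\) of cost \(O(\nu)\) would show that \(\mu(s)\) is of exact order \(1/s\). A stronger possibility is that \(\mu(s)=\mu_0(s)\), so that nothing is lost by hiding the product structure. MALA shows that this is so for \(s=1\). The first case that we leave undecided is \(s=2\), where \(1/5\leq\mu(2)\leq1/3\).

\end{document}
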